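# A Data-Rate Theorem for Formation Tracking under Adversarial Link Faults: Acyclic Networks and the Cost of Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast followers can converge to a linear leader, using any observer or controller, when the link weights are corrupted. At each sampling instant, a follower receives only a weighted sum of amplitude-limited $d$-dimensional messages, plus noise of size at most $\varepsilon$. An adversary who sees the messages chooses the bounded weights. It may make $F$ weights per follower negative, and it must leave a spanning tree of weights bounded away from zero. The leader's matrix is known or has rational entries, and protocols may be randomized. For acyclic networks and small noise, we determine the supremum of the almost sure exponential convergence rates exactly. It is set by a capacity that equals zero for $d<\kappa$, $\ln\ln(1/\varepsilon)+O(1)$ for $d=\kappa$, and $(d-\kappa)\ln(1/\varepsilon)+O(1)$ for $d>\kappa$, where $\kappa$ is the smaller of $2F+1$ and the largest essential in-degree. On every directed network with $M$ followers, the same three regimes hold up to a factor $2M$. On the complete network, a loss of order $M/\ln M$ is unavoidable for fixed $d>\kappa$ and vanishing noise. Under an actuator authority condition, local predictive controllers transfer every achievable rate to input-constrained nonlinear followers.

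## I. Introduction

Distributed observers are a standard tool for formation tracking in multi-agent systems (MASs). Each follower reconstructs the leader's motion from neighborhood data and then solves a local tracking problem. Xu, Dai, Suleman and Shi [1] use this architecture to combine model predictive control (MPC) with resilience to link faults. Following [2], [3], they model fading and channel manipulation by unknown time-varying edge weights, so that a follower sees only a corrupted weighted sum. These works analyze particular observers under noise-free communication and sign-preserving faults with bounded derivatives. Sufficient conditions are also available for unstable leaders over switching networks [4] and for over-the-air consensus [5], [6]. Such results do not say which faults can be tolerated by *some* design, or how much performance the faults must cost.

For a single channel, questions of this kind are answered by data-rate theorems [7]–[9]. Extensions cover multiple-access channels [10] and, recently, the optimal decay exponent of distributed estimation over Gaussian networks with fixed positive weights [11]. Link faults raise two further difficulties. The weights may react to the messages and make them cancel. The direction in which information can travel may also change at every sampling instant. To the best of our knowledge, no data-rate theorem is available for this situation.

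This paper provides one, for sampled links with bounded weights, bounded noise and a usable spanning tree at every instant. The contributions are as follows.

- A converse is proved for all causal protocols on all directed networks. For noise below an explicit level, a randomized observer matches it on every acyclic network, and on some networks with cycles, with no loss from the number of hops (Theorem 1).
- The resulting capacity is evaluated up to an additive constant (Lemma 5). When some essential in-degree is at least $2F+1$, tolerating $F$ sign reversals requires exactly $2F+1$ numbers per message at small noise. For positive weights bounded above and below, the capacity of every directed network is found up to an additive constant (Corollary 1).
- On any network, cycles cost at most a factor $2M$ in the leading term of the capacity. For fixed $d>\kappa$, this factor is optimal up to $O(\ln M)$, even if no weight is ever negative (Theorem 2). In packet networks, by contrast, coding spreads $k$ packets in $O(M+k)$ rounds despite adversarial rewiring [12].
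- Under an actuator authority condition, an always feasible MPC law gives the formation error the same exponential rate as the estimation error (Theorem 3).

The observers use a common clock, the nominal graph and the fault bounds. They establish what is achievable, and we make no claim of computational efficiency.

Several tools are borrowed. The minimax expression for the capacity is that of Shannon [13] and Elias [14]. Resolving a list by a random tag follows [15], [16]. Our pilots use the neighborliness of the moment curve [17], and their extension to data resembles subspace coding [18]. Logarithmic and doubly logarithmic capacity laws are known for stochastic fading [19], [20]. The attack in Theorem 2 uses the reweighting idea of [21].

Section II formulates the problem, and Section III presents the observer and the controller. Section IV proves the main results, Section V gives two examples, and Section VI concludes.

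*Notation.* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. Symmetric matrices are compared in the semidefinite order, and measures are compared setwise. $\mathcal N(\Sigma)$ is the centered Gaussian law with covariance $\Sigma$. Information rates are in nats per sampling step. All protocols are measurable.

## II. Problem Formulation

### A. Multi-agent System

*1) Follower dynamics.* As in [1], follower $i\in\{1,\dots,M\}$ obeys
$$\dot x_i=Ax_i+B\big(f_i(x_i)+G_i(x_i)u_i\big),\qquad u_i\in\Omega_i\subseteq\mathbb R^n, \tag{1}$$
where $x_i\in\mathbb R^{q}$, $q=rn$, and $(A,B)$ is a chain of $r$ integrators of width $n$. Each follower measures its own state.

*2) Leader dynamics.* The leader is node $0$ and obeys
$$\dot\xi_0=S_0\xi_0,\qquad \xi_0(0)=\theta\in\mathbb R^q. \tag{2}$$
Only the leader knows $\theta$. We take $S_0$ to be known, and Remark 3 treats an unknown rational $S_0$. For $\alpha>0$, let
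$$h_\alpha(S_0)=\sum_{l=1}^q\max\{0,\operatorname{Re}\lambda_l+\alpha\},$$
where $\lambda_1,\dots,\lambda_q$ are the eigenvalues of $S_0$.

*3) Communication graph.* The nominal directed graph $\mathcal G$ on $\{0,\dots,M\}$ has a path from the leader to every follower. A link $(j,i)$, from $j$ to $i$, is *essential* if it lies on a simple path starting at the leader. Every link of a spanning tree rooted at the leader is essential. Let $D$ be the largest number of essential links entering one follower, and number the essential links entering each follower $1,2,\dots$.

The graph is *hierarchical* if its essential links form no directed cycle. Acyclic graphs and bidirectional trees are hierarchical.

### B. Communication Faults and Input Constraints

*1) Communication faults.* At time $t_k=k\delta$, node $j$ places a message $m_{ij}(k)\in[-1,1]^d$ on each link $(j,i)$. Follower $i$ receives only
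$$z_i(k)=\sum_{j:(j,i)\in\mathcal G}a_{ij}(k)\,m_{ij}(k)+\nu_i(k). \tag{3}$$

**Assumption 1.** There are $L>1$, $\varepsilon\ge0$ and an integer $F\ge0$ such that, at every step:

- $|a_{ij}(k)|\le L$ and $\|\nu_i(k)\|_\infty\le\varepsilon$;
- at most $F$ weights entering each follower are negative;
- the *usable* links, those with $|a_{ij}(k)|\ge1$, contain a spanning tree rooted at the leader.

An *attack* is any rule, possibly random, for choosing weights and noises subject to Assumption 1. It may use the protocol, $\theta$, the entire past and the current messages. It cannot use the protocol's future random draws.

*2) Input constraints.* The next assumption is used only for the controller.

**Assumption 2.** The leader's matrix has the form $S_0=A+B\Theta$. The functions $f_i,G_i$ are locally Lipschitz, and $G_i(x)$ is invertible. There are known $\rho,\sigma>0$ such that $\limsup_{t\to\infty}\|\Theta\xi_0(t)\|<\rho$ and
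$$G_i(x)^{-1}\big(w-f_i(x)\big)\in\Omega_i\quad\text{for all }x\text{ and all }\|w\|\le\rho+\sigma .$$

**Remark 1.** A global result needs some condition on actuator authority. The system $\dot x=x+u$ with $|u|\le1$ and $x(0)>1$ cannot follow any bounded reference.

### C. Formation Tracking Control Objective

Let $\Delta_i$ be a constant position offset, so that $A\Delta_i=0$, and let $\tilde x_i=x_i-\xi_0-\Delta_i$.

In a *protocol*, follower $j$ computes its messages at step $k$ from $z_j(0),\dots,z_j(k-1)$. On $[t_k,t_{k+1})$ it computes its input and its estimate $\hat\xi_j$ from its own state and $z_j(0),\dots,z_j(k)$. The leader's messages may depend on $\theta$. Nodes may use random draws, even shared ones. The followers' initial states are fixed and do not depend on $\theta$.

The rate $\alpha$ is *achievable* for $S_0$ if some protocol ensures, for every $\theta$ and every attack,
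$$\max_i\|\hat\xi_i(t)-\xi_0(t)\|=O(e^{-\alpha t})\quad\text{almost surely.} \tag{4}$$
The implied constant may depend on the run. The *tracking capacity* $C^\star$ is the supremum of all $R\ge0$ such that $\alpha$ is achievable for $S_0$ whenever $\delta h_\alpha(S_0)<R$.

An attack *defeats* the rate $\alpha$ if, for every protocol and Lebesgue-almost every $\theta$, the bound in (4) fails almost surely. Since $x_i-\Delta_i$ is itself an estimate of $\xi_0$, such an attack also rules out $\max_i\|\tilde x_i\|=O(e^{-\alpha t})$ for every controller.

We will compare $C^\star$ with a quantity that involves one receiver and one step. Put
$$\kappa=\min\{2F+1,D\},\qquad \mathcal U=[-1,1]^{d\times D},$$
$$\mathcal A=\{a\in\mathbb R^D:\ 1\le\|a\|_\infty\le L,\ \text{at most }F\text{ entries of }a\text{ are negative}\}.$$
For $U\in\mathcal U$, the possible received vectors form the compact set $\mathcal Z(U)=U\mathcal A+[-\varepsilon,\varepsilon]^d$. Define
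$$C=-\ln\ \max_{\pi\in\mathcal P}\ \inf_{U\in\mathcal U}\ \pi\big(\mathcal Z(U)\big)\ \in[0,\infty], \tag{5}$$
where $\mathcal P$ is the set of probability measures on $[-DL-\varepsilon,DL+\varepsilon]^d$. The maximum exists because $\mathcal P$ is weakly compact and each map $\pi\mapsto\pi(\mathcal Z(U))$ is upper semicontinuous.

**Remark 2.** Our converse proofs remain valid if $m_{ij}$ depends on the past data of both $i$ and $j$. They therefore cover sampled, amplitude-limited versions of the relative signals $\sum_ja_{ij}(\hat\xi_j-\hat\xi_i)$ used in [1]–[3].

## III. Distributed Control Design

Each local control system consists of an observer and a predictive controller. Nonessential links always carry the zero message. To *send a matrix* $U\in\mathcal U$ to a follower, a sender places column $l$ of $U$ on its link, where $l$ is the number of that link at the receiver.

### A. Coded Leader Observer

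We first construct messages that no attack can cancel.

**Lemma 1.** There is $\Psi\in[-1,1]^{\kappa\times D}$ such that $\gamma:=\min_{a\in\mathcal A}\|\Psi a\|_\infty\in(0,1]$.

*Proof.* If $\kappa=D$, take the identity. Otherwise let column $j$ be $(1,j/D,\dots,(j/D)^{2F})^\top$. Suppose that $\Psi a=0$ and that $a$ has at most $F$ negative entries. Then $\sum_ja_jg(j/D)=0$ for every polynomial $g$ of degree at most $2F$. The choice
$$g(x)=\prod_{j:a_j<0}(x-j/D)^2$$
shows that $a$ has no positive entry. The choice $g=1$ then gives $a=0$. Hence $\gamma>0$ by compactness of $\mathcal A$. Testing a coordinate vector gives $\gamma\le1$. ∎

Fix this $\Psi$ and $\gamma$. For the rest of the section, assume
$$d\ge\kappa,\qquad \varepsilon<\gamma/2. \tag{6}$$

**Lemma 2.** Under Assumption 1 and (6), the leader can deliver one bit to all followers without error in $M$ steps.

*Proof.* The leader is *alerted* if the bit is $1$. Alerted nodes send $\Psi$, padded with zero rows, and all other nodes send zero. A follower becomes alerted once $\|z_i\|_\infty>\varepsilon$. If the bit is $0$, nobody is ever alerted.

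Suppose the bit is $1$ and some follower is not yet alerted. The usable spanning tree has a link from an alerted node to an unalerted follower $i$. Setting the weights of silent or absent senders to zero gives a vector in $\mathcal A$. Hence $\|z_i\|_\infty\ge\gamma-\varepsilon>\varepsilon$. Each step thus alerts a new follower. ∎

We call this procedure *flooding*. It is slow, so most data will travel by the following codes. A vector $z$ *agrees* with $U$ if $z\in\mathcal Z(U)$. Put $\chi_1=0$ and $\chi_J=\ln(eJ)$ for integers $J\ge2$, so that $\binom{JK}{K}\le e^{\chi_JK}$.

**Lemma 3.** Let $0<R<C-\chi_J$ and $K_b=\lceil b\ln2/R\rceil$. There is an integer $\Lambda$ with the following property. For every $b\ge1$, the words in $\{0,1\}^b$ can be assigned codewords in $\mathcal U^{JK_b}$ so that, for any sequence of $JK_b$ vectors, at most $\Lambda$ words have codewords agreeing with it in $K_b$ or more positions.

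*Proof.* Choose $R'$ with $R+\chi_J<R'<C$. The closed sets $\{\pi\in\mathcal P:\pi(\mathcal Z(U))\ge e^{-R'}\}$, $U\in\mathcal U$, have empty intersection. By compactness, so do those belonging to finitely many matrices $U_1,\dots,U_N$.

Call $\{l:z\in\mathcal Z(U_l)\}$ the *pattern* of $z$. There are at most $2^N$ patterns. The minimax theorem for the finite game between indices and patterns gives a distribution $P$ on $\{U_1,\dots,U_N\}$ with
$$P\{U:z\in\mathcal Z(U)\}\le e^{-R'}\quad\text{for every }z.$$

Draw all codeword entries independently from $P$. A given codeword agrees with a given sequence in at least $K_b$ positions with probability at most $e^{(\chi_J-R')K_b}$. There are at most $2^{NJK_b}$ pattern sequences and $2^b\le e^{RK_b}$ words. The required property therefore fails with probability at most
$$2^{NJK_b}\,e^{-(\Lambda+1)(R'-R-\chi_J)K_b}.$$
This is less than $1$ for a sufficiently large $\Lambda$ independent of $b$. ∎

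The observer has a *hierarchical mode*, with $J=1$, and a *general mode*, with $J=2M$. Suppose that $R$ satisfies
$$J\delta h_\alpha(S_0)<R<C-\chi_J, \tag{7}$$
and put $R_0=R/J$.

*1) The leader's bit string.* Choose a real Jordan basis $v_1,\dots,v_q$ of $S_0$, so that
$$\|e^{S_0t}v_l\|\le c(1+t)^qe^{t\operatorname{Re}\lambda_l}, \tag{8}$$
and write $\theta=\sum_l\theta_lv_l$. Since $\delta h_\alpha(S_0)<R_0$, there are positive integers $N_l$ with
$$\frac{N_l}{N_1+\dots+N_q}\cdot\frac{R_0}{\delta}>\max\{0,\operatorname{Re}\lambda_l+\alpha\}. \tag{9}$$
The string starts with a finite self-delimiting header containing the integers $\lfloor\theta_l\rfloor$. It continues in cycles, each containing the next $N_l$ binary digits of the fractional part of every $\theta_l$. The string is cut into blocks, with $b$ bits in block $b$.

*2) Tags.* Fix a prime $p_b\in(b^3,2b^3]$. For a *key* $\zeta\in\{0,\dots,p_b-1\}$, the *tag* of $w\in\{0,1\}^b$ is $\sum_{l=1}^bw_l\zeta^{l-1}\bmod p_b$. Two distinct words have the same tag for at most $b-1$ keys. For a uniform key, this has probability less than $b^{-2}$.

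*3) Epoch $b$ in hierarchical mode.* Number the followers so that $j<i$ for every essential link $(j,i)$. For each $i\le\min\{b,M\}$, the essential in-neighbors of $i$ send it the codeword of their copy of block $b-i+1$, padded with zeros to $b$ bits. These transmissions run simultaneously for $K_b$ steps. Follower $i$ lists the words whose codewords agree with everything it received in these steps.

The leader then draws a fresh uniform key. It floods the key and the tags of the at most $M$ padded blocks in transit. Each follower adopts the first word on its list that has the right tag, or the zero word if there is none.

*4) Epoch $b$ in general mode.* Only block $b$ is transmitted. Its codeword is split into $2M$ phases of $K_b$ steps. Initially only the leader is *informed*. Informed nodes send the current entry of the codeword of their copy of the block, and the other nodes send zero.

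After each phase, every uninformed follower lists the words whose codewords have so far agreed with its received vectors in at least $K_b$ positions. The leader then draws a fresh uniform key and floods it with the tag of block $b$. A follower whose list contains a word with this tag adopts the first such word and becomes informed. Followers that remain uninformed at the end adopt the zero word.

*5) The estimate.* In both modes, epoch $b$ ends with the leader flooding bit number $b$ of the string. Flooded bits overwrite decoded ones. Follower $i$ reads an estimate $\hat\theta_i(k)$ from its current string, taking missing digits as zero. It uses $\hat\theta_i(k)=0$ if it has no complete header. Finally,
$$\hat\xi_i(t)=e^{S_0t}\hat\theta_i(k),\qquad t\in[t_k,t_{k+1}). \tag{10}$$

**Remark 3.** Suppose that $S_0$ and the $\Delta_i$ have rational entries and are known only to the leader. They can be placed in the header together with the $N_l$, and the basis can be selected from $S_0$ by an agreed rule. A finite header does not affect any rate below.

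### B. MPC-based Formation Tracking Controller

Let $e_i=x_i-\hat\xi_i-\Delta_i$. Let $\tau(e)$ be the minimum time in which $\dot e=Ae+Bv$, $\|v\|\le\sigma$, can be steered from $e$ to zero. At time $t_k$, follower $i$ selects the horizon
$$T_k=\max\{\delta,\ \tau(e_i(t_k))+\delta/2\}$$
and, with positive definite weights $Q_i,Q_i'$, solves
$$\begin{aligned}\min_{v}\quad&\int_0^{T_k}\big(e^\top Q_ie+v^\top Q_i'v\big)\,dt\\ \text{subject to}\quad&\dot e=Ae+Bv,\quad \|v\|\le\sigma,\quad e(0)=e_i(t_k),\quad e(T_k)=0.\end{aligned} \tag{11}$$
With $v^*$ the minimizer and $\operatorname{sat}_\rho$ the projection onto the ball of radius $\rho$, it applies
$$u_i(t)=G_i(x_i)^{-1}\big(\operatorname{sat}_\rho(\Theta\hat\xi_i(t))+v^*(t-t_k)-f_i(x_i)\big),\qquad t\in[t_k,t_{k+1}). \tag{12}$$
This input varies within each sampling interval.

**Lemma 4.** Under Assumption 2, problem (11) always has a minimizer, the closed loop exists for all time, and $u_i(t)\in\Omega_i$. Moreover,
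$$\tau(e)\le c\big(\|e\|+\|e\|^{1/r}\big),\qquad \tau(e+e')\le\tau(e)+\tau\big(\exp(A\tau(e))\,e'\big). \tag{13}$$

*Proof.* Interpolating the position by a polynomial of degree $2r-1$ steers $e$ to zero in any time $T>0$. Rescaling time shows that the corresponding input satisfies
$$\sup_t\|v(t)\|\le c\|e\|(T^{-1}+T^{-r}). \tag{14}$$
This gives the first inequality in (13). For the second, first steer $e$ to zero, and then remove the free response of $e'$.

Since $T_k\ge\tau(e_i(t_k))$, problem (11) minimizes a continuous strictly convex functional over a nonempty closed bounded convex subset of $L^2$. It therefore has a minimizer. Under (12), we have $\dot x_i=Ax_i+Bw$ with $\|w\|\le\rho+\sigma$. This proves global existence, and Assumption 2 gives $u_i\in\Omega_i$. ∎

## IV. Closed-loop Analysis

We first determine the achievable estimation rates, then examine networks with cycles, and finally treat the controller.

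### A. Convergence of Estimation

Two lemmas prepare the main theorem. The first evaluates (5).

**Lemma 5.** If $d<\kappa$, then $C=0$ for every $\varepsilon\ge0$. Otherwise, as $\varepsilon\to0$,
$$C=\begin{cases}\ln\ln(1/\varepsilon)+O(1),&d=\kappa,\\ (d-\kappa)\ln(1/\varepsilon)+O(1),&d>\kappa,\end{cases} \tag{15}$$
and $C=\infty$ at $\varepsilon=0$. The constants depend only on $d,D,F,L$.

*Proof.* **Part 1: upper bound.** Given $U$, there is a vector $a$ with $\|a\|_\infty=1$, supported on the first $\kappa$ coordinates, that is annihilated by the first $\min\{d,\kappa-1\}$ rows of $U$. One of $\pm a$ has at most $\lfloor\kappa/2\rfloor\le F$ negative entries, so we may assume $a\in\mathcal A$. If $d<\kappa$, then $0\in\mathcal Z(U)$ for all $U$, and $C=0$.

Now let $s=d-\kappa\ge0$ and $0<\varepsilon<1$. The vector $Ua$ is supported on the last $s+1$ coordinates, and $\|Ua\|_\infty\le\kappa$. If $\|Ua\|_\infty\le\varepsilon$, then $0\in\mathcal Z(U)$. Otherwise, multiply $a$ by a factor in $[1,L]$ so that $\|Ua\|_\infty=\varepsilon L^l$ for an integer
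$$1\le l\le l^*=\lceil\log_L(\kappa/\varepsilon)\rceil.$$
Keep one largest coordinate, and use the noise to round the other $s$ coordinates toward zero to multiples of $\varepsilon$. Thus one fixed set of at most
$$1+2(s+1)\sum_{l=1}^{l^*}(2L^l+1)^s$$
points meets every $\mathcal Z(U)$. Its size is $O(\ln(1/\varepsilon))$ for $s=0$ and $O(\varepsilon^{-s})$ for $s\ge1$. The uniform measure on the points so obtained gives the upper bound.

**Part 2: lower bound.** For any distribution $P$ on $\mathcal U$, averaging over $U$ in (5) gives
$$e^{-C}\le\sup_zP\{U:z\in\mathcal Z(U)\}. \tag{16}$$
Let $\varepsilon<\gamma/2$. For $s\ge1$, take $U=\begin{bmatrix}\Psi\\X\Psi\end{bmatrix}$ with $X$ uniform on $[-1/\kappa,1/\kappa]^{s\times\kappa}$. If $z=(z',z'')\in\mathcal Z(U)$, then
$$\|z'\|_\infty\ge\gamma/2,\qquad \|z''-Xz'\|_\infty\le2\varepsilon. \tag{17}$$
For such a fixed $z'$, the entries of $Xz'$ are independent and have densities at most $\kappa/\gamma$. Hence $e^{-C}\le(4\kappa\varepsilon/\gamma)^s$.

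For $s=0$, put $\varrho=\gamma/(5DL)$ and consider $U_l=\varrho^l\Psi$ for all integers $l\ge0$ with $\gamma\varrho^l\ge2\varepsilon$. Every $z\in\mathcal Z(U_l)$ satisfies
$$\gamma\varrho^l/2\le\|z\|_\infty\le2DL\varrho^l.$$
These ranges are disjoint, and their number is of order $\ln(1/\varepsilon)$. The uniform distribution on the $U_l$ in (16) gives the lower bound.

Finally, $C$ is nonincreasing in $\varepsilon$, which settles $\varepsilon=0$. ∎

The second lemma bounds what groups of followers can learn. Let $m$ denote all messages of one step. For a nonempty set $\mathcal T$ of followers, let $m_{\mathcal T}$ denote the messages on links with both ends in $\mathcal T$, and let $z_{\mathcal T}=(z_i)_{i\in\mathcal T}$.

**Lemma 6.** Consider an attack that uses only the current messages and fresh independent randomness. Suppose there are a probability distribution $\mu$ on nonempty sets of followers, probability kernels $\pi_{\mathcal T}$, and nonnegative functions $\phi_{\mathcal T}$ such that, for all $m$ and all $\mathcal T$ in the support of $\mu$,
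$$\operatorname{Law}(z_{\mathcal T}\mid m)\le e^{\phi_{\mathcal T}(m)}\,\pi_{\mathcal T}(\cdot\mid m_{\mathcal T}),\qquad \sum_{\mathcal T}\mu(\mathcal T)\,\phi_{\mathcal T}(m)\le R. \tag{18}$$
Then the attack defeats every $\alpha$ with $\delta h_\alpha(S_0)>R$.

*Proof.* Fix a protocol and condition on all its random draws. The messages $m_{\mathcal T}(k)$ are then functions of $z_{\mathcal T}(0),\dots,z_{\mathcal T}(k-1)$ that do not involve $\theta$. The kernels $\pi_{\mathcal T}$ therefore generate a probability measure $\Pi^k_{\mathcal T}$, independent of $\theta$, on the histories $Z=(z_{\mathcal T}(0),\dots,z_{\mathcal T}(k))$. Successive conditioning in (18) gives, for every measurable set $H$,
$$\mathbb E_\theta\Big[\mathbf 1_{\{Z\in H\}}\exp\Big(-\sum_{l=0}^k\phi_{\mathcal T}(m(l))\Big)\Big]\le\Pi^k_{\mathcal T}(H).$$
By the second inequality in (18), on every run some $\mathcal T$ satisfies $\sum_{l\le k}\phi_{\mathcal T}(m(l))\le(k+1)R$.

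Let $E_c$ be the event that $\|\hat\xi_i(t_k)-\xi_0(t_k)\|\le ce^{-\alpha t_k}$ for all $i$ and $k$. Choosing a member $i(\mathcal T)$ of each $\mathcal T$, we obtain
$$\mathbb P_\theta(E_c)\le e^{(k+1)R}\sum_{\mathcal T}\Pi^k_{\mathcal T}\big\{\|\hat\xi_{i(\mathcal T)}(t_k)-e^{S_0t_k}\theta\|\le ce^{-\alpha t_k}\big\}. \tag{19}$$

On the spectral subspace of $S_0$ for $\operatorname{Re}\lambda>-\alpha$, the map $e^{(S_0+\alpha I)t}$ multiplies volume by $e^{h_\alpha(S_0)t}$. Applying the spectral projection shows that, for every ball $\mathcal O$ and uniformly in $y$ and $t$,
$$\operatorname{vol}\{\theta\in\mathcal O:\|y-e^{S_0t}\theta\|\le ce^{-\alpha t}\}\le c'e^{-h_\alpha(S_0)t}.$$
Integrating (19) gives
$$\int_{\mathcal O}\mathbb P_\theta(E_c)\,d\theta\le c'2^Me^{(k+1)R-k\delta h_\alpha(S_0)}\longrightarrow0 .$$
Average over the protocol's draws, and take the union over integers $c$ and balls of integer radius. This proves the claim. ∎

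We now state the first main result.

**Theorem 1.** Suppose that Assumption 1 holds.

(a) On every graph and for every $\varepsilon\ge0$, some attack defeats all rates $\alpha$ with $\delta h_\alpha(S_0)>C$. Hence $C^\star\le C$, and $C^\star=0$ if $d<\kappa$.

(b) If the graph is hierarchical and (6) holds, every $\alpha$ with $\delta h_\alpha(S_0)<C$ is achievable. Hence
$$C^\star=C.$$

(c) On every graph, (6) implies
$$C^\star\ge\max\Big\{\frac{\ln2}{M},\ \frac{C-\ln(2eM)}{2M}\Big\}.$$

*Proof.* Part 1 proves the converse. Parts 2 and 3 treat the two modes of the observer, and Part 4 deduces convergence.

**Part 1.** We may assume $C<\infty$. Let $\pi$ attain the maximum in (5), and let follower $i$ have $D$ essential incoming links. Give weight $1$ to every link not entering $i$, and zero noise to every other follower. Give weight $0$ to the nonessential links entering $i$.

Let $U$ collect the current messages on the essential links entering $i$. Draw $z_i$ from $\pi$ conditioned on $\mathcal Z(U)$. Realize it by the lexicographically first pair $(a,\nu)\in\mathcal A\times[-\varepsilon,\varepsilon]^d$ with $z_i=Ua+\nu$.

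Some essential link $(j,i)$ is then usable, and $j$ is reached from the leader by a path avoiding $i$. Hence $i$ is reachable through usable links. A simple path from the leader to any other follower either avoids $i$ or continues from $i$ without returning to it. So all followers are reachable, and Assumption 1 holds.

The conditional law of $z_i$ is at most $e^C\pi$. Lemma 6 with the single set $\mathcal T=\{i\}$ proves (a).

**Part 2.** Choose $R$ as in (7). Call an epoch *spoiled* if some list contains a wrong word with the same tag as the true block. By Lemma 3, every list has at most $\Lambda$ words, whatever was transmitted. Each list is fixed before the corresponding key is drawn. Epoch $b$ is therefore spoiled with probability at most $JM\Lambda b^{-2}$, under any attack. By the Borel–Cantelli lemma, almost surely only finitely many epochs are spoiled.

Consider the hierarchical mode, and suppose that epochs $b,\dots,b+M-1$ are not spoiled. We show by induction on $i$ that follower $i$ decodes block $b$ correctly in epoch $b+i-1$. Its essential in-neighbors already hold that block, so they all send the same codeword. At every step, one of their links to $i$ is usable. Thus every received vector agrees with the codeword, and the true word is on the list. The tag selects it.

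**Part 3.** Consider an unspoiled epoch $b$ of the general mode. All informed nodes hold the true block. Call a transmission step *useful* for an uninformed follower if it has a usable essential link from an informed node. At such a step, its received vector agrees with the true codeword.

A follower with $K_b$ useful steps becomes informed at the end of the current phase. It therefore has fewer than $2K_b$ useful steps in total. As long as some follower is uninformed, the usable spanning tree makes every transmission step useful for at least one follower. There are $2MK_b$ such steps, so all followers are informed by the end of the epoch.

**Part 4.** In either mode, almost surely only finitely many blocks are decoded incorrectly. Their bits are eventually overwritten by flooded bits.

Epoch $b$ lasts $JK_b+O(\ln(2b))$ steps. The first $b$ epochs thus take $(1+o(1))\,b^2\ln2/(2R_0)$ steps and deliver $(1+o(1))\,b^2/2$ bits to every follower. Almost surely, each follower holds at step $k$ a correct prefix of at least $(R_0-o(1))k/\ln2$ bits.

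By (9), there is $\eta>0$ such that the error in coordinate $\theta_l$ at time $t$ is $O(e^{-(\operatorname{Re}\lambda_l+\alpha+\eta)t})$. Equations (8) and (10) now give (4).

Taking $J=1$ proves (b), and taking $J=2M$ proves the second bound in (c). Flooding the whole string gives the same conclusion with $R_0=\ln2/M$. ∎

**Remark 4.** Without noise, Theorem 1 is a dichotomy on every directed graph. If $d\ge\min\{2F+1,D\}$, every linear leader can be estimated at every exponential rate. Otherwise, an attack can keep one follower's received signal identically zero, although a usable spanning tree exists at every step.

The sign-preserving faults of [1], with a uniform lower bound on the weights, admit a sharper statement on all graphs.

**Corollary 1.** Restrict attacks to those that keep every weight of $\mathcal G$ in $[1,L]$. Then, on every graph and as $\varepsilon\to0$, the tracking capacity is $\ln\ln(1/\varepsilon)+O(1)$ for $d=1$ and $(d-1)\ln(1/\varepsilon)+O(1)$ for $d\ge2$.

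*Proof.* For the lower bound, use only one fixed spanning tree. Theorem 1(b) and Lemma 5 apply with $D=1$ and $F=0$.

For the upper bound, give all links entering follower $1$ a common weight in $[1,L]$. Then $z_1/M$ is the output of a single link with message $M^{-1}\sum_jm_{1j}\in[-1,1]^d$ and noise bound $\varepsilon/M$. Draw this output as in Part 1 above, and apply Lemmas 5 and 6. ∎

**Remark 5.** If $F=0$, $d\ge2$ and the graph is hierarchical, a deterministic scheme comes within $O(1)$ of $C$. All essential in-neighbors of a follower send $(1,X)$, where $X$ lies on a grid of spacing $9\varepsilon$ in $[-1,1]^{d-1}$. Here $\gamma=1$, so (17) shows that rounding $z''/z'$ recovers $X$ exactly.

### B. The Cost of Cycles

The factor $2M$ in Theorem 1(c) cannot be replaced by a constant. We construct an attack under which a small random group of followers can almost always predict what its members receive from what they send to each other. We use the following form of the matrix Chernoff inequality.

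**Lemma 7** ([22]). Let $Y_1,\dots,Y_N$ be independent random symmetric $d\times d$ matrices with $0\le Y_j\le\beta I$ and $\sum_j\mathbb EY_j=pI$. Then
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_jY_j\Big)\le p/2\Big\}\le d\,e^{-p/(8\beta)}.$$

**Theorem 2.** Suppose that Assumption 1 holds and that $\mathcal G$ is complete: every node has a link to every other follower. Let $M\ge2$ and $d>\kappa$. Then
$$\frac{d-\kappa}{2M}\ \le\ \liminf_{\varepsilon\to0}\frac{C^\star}{\ln(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{C^\star}{\ln(1/\varepsilon)}\ \le\ \frac{33\,d^2\ln(dM)}{M-1}. \tag{20}$$
The upper bound holds even if attacks are restricted to nonnegative weights.

*Proof.* The lower bound follows from Theorem 1(c) and Lemma 5. For the upper bound, put
$$\beta=\frac{2d}{M-1},\qquad p=8\beta\ln(dM).$$
If $p>1$, the right side of (20) exceeds $d$, and Theorem 1(a) and Lemma 5 with $F=0$ suffice. Assume $p\le1$ and $0<\varepsilon<1$. Below, all constants depend only on $d,M,L$.

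**Part 1: attenuating the exceptional messages.** Fix the current messages and a follower $i$. The index $j$ ranges over the other followers. For $w_{ij}\in(0,1]$, define
$$\Sigma_i=\varepsilon^2I+\sum_jw_{ij}^2m_{ij}m_{ij}^\top,\qquad \ell_{ij}=w_{ij}^2\,m_{ij}^\top\Sigma_i^{-1}m_{ij}.$$
Choose the lexicographically first minimizer of
$$\ln\det\Sigma_i-2\beta\sum_j\ln w_{ij}.$$
A minimizer exists, because $\det\Sigma_i\ge\varepsilon^{2d}$ and so the objective diverges as any $w_{ij}\to0$. The derivative with respect to $\ln w_{ij}$ is $2(\ell_{ij}-\beta)$. Hence
$$\ell_{ij}\le\beta,\qquad\text{with equality whenever }w_{ij}<1. \tag{21}$$

Since $\sum_j\ell_{ij}=d-\varepsilon^2\operatorname{tr}\Sigma_i^{-1}<d$, fewer than $(M-1)/2$ of the $w_{ij}$ are below $1$. For those, $\beta=\ell_{ij}\le w_{ij}^2d/\varepsilon^2$. Consequently $w_{ij}\ge\varepsilon/M$ for all $j$.

**Part 2: the attack.** Consider the graph on the followers formed by the links with $w_{ij}=1$. Every in-degree exceeds $(M-1)/2$. A strongly connected component with no incoming link thus contains more than half of the followers, so there is only one such component. Its smallest member $i_0$ reaches all followers.

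Set $a_{i_00}=1$, and set the other leader weights to zero. Between followers, set $a_{ij}=w_{ij}g_{ij}$ with $g_{ij}$ uniform on $[1,L]$. Take $\nu_i$ uniform on $[-\varepsilon,\varepsilon]^d$, with all these variables independent. This attack satisfies Assumption 1 and uses no negative weight. Given the messages, the $z_i$ are independent.

For $i\ne i_0$, the vector $z_i$ is a combination, with independent uniform coefficients, of the vectors $w_{ij}m_{ij}$ and the columns of $\varepsilon I$. The outer products of these generators sum to $\Sigma_i$. By the Cauchy–Binet formula, some $d$ of them have squared determinant at least $\det\Sigma_i/\binom{M-1+d}{d}$. Conditioning on the other coefficients bounds the density of $z_i$ by $c(\det\Sigma_i)^{-1/2}$.

Each generator $v$ also satisfies $\|\Sigma_i^{-1/2}v\|\le1$, so $\|\Sigma_i^{-1/2}z_i\|\le ML+d$. Comparing densities on this set gives, for $i\ne i_0$,
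$$\operatorname{Law}(z_i\mid m)\le c\,\mathcal N(\Sigma')\qquad\text{whenever }\tfrac p8\Sigma_i\le\Sigma'\le\Sigma_i. \tag{22}$$
For every $i$, the noise alone bounds the density by $(2\varepsilon)^{-d}$, and $\|z_i\|_\infty\le ML+1$. Thus
$$\operatorname{Law}(z_i\mid m)\le c\,\varepsilon^{-d}\mathcal N(I). \tag{23}$$

**Part 3: prediction by a group.** Call a member $i$ of a set $\mathcal T$ *good* if $i\ne i_0$ and
$$\varepsilon^2I+\sum_{j\in\mathcal T\setminus\{i\}}w_{ij}^2m_{ij}m_{ij}^\top\ \ge\ \tfrac p2\Sigma_i. \tag{24}$$
Let $b_{\mathcal T}(m)$ be the number of members that are not good.

For $i\in\mathcal T$, let $\pi_{\mathcal T,i}$ be the uniform mixture of $\mathcal N(I)$ and all the laws
$$\mathcal N\Big(\varepsilon^2I+\sum_{j\in\mathcal T\setminus\{i\}}4^{-l_j}m_{ij}m_{ij}^\top\Big),\qquad l_j\in\{0,\dots,\lceil\log_2(M/\varepsilon)\rceil\}.$$
This mixture depends only on $m_{\mathcal T}$ and has at most $1+(2+\log_2(M/\varepsilon))^M$ components.

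If $i$ is good, rounding each $w_{ij}$ down to a power of $1/2$ yields a component whose covariance satisfies the condition in (22). If $i$ is not good, we use (23). The product kernel $\pi_{\mathcal T}=\bigotimes_{i\in\mathcal T}\pi_{\mathcal T,i}$ therefore satisfies the first inequality in (18) with
$$\phi_{\mathcal T}(m)=b_{\mathcal T}(m)\,d\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon)), \tag{25}$$
uniformly in $m$ as $\varepsilon\to0$.

**Part 4: a random group.** Include each follower in $\mathcal T$ independently with probability $p$. For fixed $i$, apply Lemma 7 to the matrices
$$\mathbf 1_{\{j\in\mathcal T\}}\,w_{ij}^2\,\Sigma_i^{-1/2}m_{ij}m_{ij}^\top\Sigma_i^{-1/2},\qquad j\ne i,$$
together with the deterministic matrix $p\varepsilon^2\Sigma_i^{-1}$, split into equal pieces of norm at most $\beta$. By (21), all these matrices are at most $\beta I$. Their expectations sum to $pI$.

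Hence (24) fails with probability at most $de^{-p/(8\beta)}=1/M$. This event is independent of whether $i\in\mathcal T$. For every $m$, we get
$$\mathbb E\,b_{\mathcal T}(m)\le p+M\cdot p\cdot\frac1M=2p.$$

The set $\mathcal T$ is empty with probability at most $e^{-pM}\le2^{-16}$. Let $\mu$ be its law conditioned on being nonempty. By (25), the second inequality in (18) holds with
$$R=\frac{33\,d^2\ln(dM)}{M-1}\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon)).$$
Lemma 6 gives $C^\star\le R$, which completes the proof. ∎

### C. Stability of Control

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and that the estimates have the form (10) and satisfy (4) with $\alpha>0$. Under (11)–(12), the input constraints hold at all times. From all initial follower states,
$$\max_i\|\tilde x_i(t)\|=O(e^{-\alpha t})\quad\text{almost surely.}$$
In particular, on a hierarchical graph satisfying (6), this formation tracking rate is attained whenever $\delta h_\alpha(S_0)<C$.

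*Proof.* Feasibility and the input constraints follow from Lemma 4. Fix a follower and a run on which (4) holds. After a finite time, $\|\Theta\hat\xi_i\|<\rho$. From then on, $\dot e_i=Ae_i+Bv^*$ between sampling instants, and the jumps of $e_i$ at $t_k$ are $O(e^{-\alpha t_k})$.

Since $A$ is nilpotent and $v^*$ is bounded, $e_i$ grows at most polynomially. By (13), so do $\tau(e_i)$ and $\|\exp(A\tau(e_i))\|$.

Write $\tau_k=\tau(e_i(t_k))$. The unused part of the optimal input shows that
$$\tau(e_i(t_{k+1}^-))\le T_k-\delta=\max\{0,\tau_k-\delta/2\}.$$
Applying (13) to the exponentially small jump at $t_{k+1}$ gives
$$\tau_{k+1}\le\max\{0,\tau_k-\delta/2\}+o(1).$$
Thus $\tau_k\to0$, and eventually $T_k=\delta$. The terminal constraint then gives $e_i(t_{k+1}^-)=0$. So $e_i(t_{k+1})$ equals the jump and is $O(e^{-\alpha t_{k+1}})$.

For large $k$, the input in (14) with $T=\delta$ is feasible for (11) and has cost $O(\|e_i(t_k)\|^2)$. The optimal input therefore has $L^2$ norm $O(\|e_i(t_k)\|)$. It follows that $e_i(t)=O(e^{-\alpha t})$ between sampling instants as well. Finally, $\tilde x_i=e_i+\hat\xi_i-\xi_0$. ∎

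**Remark 6.** Any estimate satisfying (4) can be put in the form (10) by setting $\hat\theta_i(k)=e^{-S_0t_k}\hat\xi_i(t_k)$. Under Assumption 2, separating the design into an observer and local predictive controllers, as advocated in [1], therefore loses none of the achievable rates.

## V. Illustrative Examples

### A. Example 1: Ordered and Complete Networks

Let $F=1$ and $M\ge3$, and let $\mathcal G$ contain the links $(j,i)$ for all $0\le j<i\le M$. Then $D=M$ and $\kappa=3$. Messages with one or two entries give $C^\star=0$. Three entries give $\ln\ln(1/\varepsilon)+O(1)$, and four give $\ln(1/\varepsilon)+O(1)$.

Now add all reverse links between followers. The values of $D$, $\kappa$ and $C$ do not change. For $d=4$, however, the coefficient of $\ln(1/\varepsilon)$ in $C^\star$ is now at most $528\ln(4M)/(M-1)$, which tends to zero with $M$. The added links let the attack change which followers are upstream at every step.

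### B. Example 2: A Multi-UAV Network

The five-UAV graph of [1] is acyclic with $D=2$. Thus $\kappa=1$ for $F=0$ and $\kappa=2$ for $F\ge1$, with $\gamma=1$ in both cases. Its leader has four eigenvalues with real part $-0.052$ and two with real part $-0.01$. Hence $h_\alpha(S_0)=6\alpha-0.228$ for $\alpha\ge0.052$.

Let communication take place every $\delta=0.2$ s. For $d\ge\kappa$ and $\varepsilon<1/2$, Theorem 1 shows that the supremum of the achievable estimation rates is
$$\alpha^\star=\frac{5C+0.228}{6}.$$
With $d=6$, allowing one sign reversal per follower lowers the leading term of $\alpha^\star$ from $\frac{25}{6}\ln(1/\varepsilon)$ to $\frac{20}{6}\ln(1/\varepsilon)$. With $d=1$ and $F=1$, no protocol improves on the rate $0.01$ of the estimate $\hat\xi_i\equiv0$.

## VI. Conclusions

A data-rate theorem has been established for leader tracking over sampled links with adversarial bounded weights and a usable spanning tree at every step. For small noise, it is exact on hierarchical networks, and it identifies $\min\{2F+1,D\}$ as the critical message dimension on every network. For fixed $d>\kappa$, the worst loss caused by cycles in the leading term of the capacity is linear in $M$ up to a logarithm. With sufficient actuator authority, local MPC preserves the achievable rates.

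We have not settled the boundary case $\delta h_\alpha(S_0)=C$, the exact capacity of each graph that is not hierarchical, the need for the logarithm in (20), or the capacity of deterministic protocols when $F\ge1$.
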